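\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\IA}{\mathbb A}
\newcommand{\IB}{\mathbb B}
\newcommand{\1}{\mathbf 1}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\IC}{\mathbb C}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\SDE}{\mathrm{SDE}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title[Exit exponents for momentum stochastic gradient descent]{Nearly optimal exit exponents for momentum stochastic gradient descent in the overparametrized setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

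\begin{document}

\begin{abstract}
We study the probability that momentum stochastic gradient descent (MSGD), started within distance $r$ of rest at a minimum, ever leaves a fixed neighborhood of it. The objective satisfies a local Polyak-\L ojasiewicz inequality, and the variance of the noise is at most $\sigma$ times the objective. We ask for the largest exponent $\theta$ such that this probability is $O(r^\theta)$ on every such problem. For the diffusion model with $C^2$ objectives and friction $\mu>\sigma/4$, we determine the exponent up to an additive error of at most one. For $\mu<\sigma/4$ it is zero. For the discrete scheme with $C^2$ objectives and sub-Gaussian noise, we give upper and lower bounds in an explicit range of constant step-sizes $\gamma$. As $\gamma\to0$, both grow like $1/\gamma$ and their difference stays bounded. At low friction and small noise, momentum nearly doubles the worst-case exponent. For objectives that only have a Lipschitz gradient, this gain disappears in the limit of small step-sizes followed by large condition numbers.
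\end{abstract}

\maketitle

\section{Introduction}

In overparametrized learning, the loss vanishes on a set of minima and the gradient noise vanishes with it. The geometric assumptions that give fast convergence usually hold only near this set. A convergence theorem then has two parts: a rate, valid as long as the algorithm stays in the good region, and a bound on the probability of leaving that region.

Gess and Kassing~\cite{GK} proved both parts for momentum stochastic gradient descent (MSGD) and for its diffusion model. Their Corollaries~3.3 and~4.4 state that the exit probability tends to zero as the initial state approaches rest at a minimum. The proofs give a bound that is linear in the initial distance. In continuous time, they also need the friction to exceed a threshold proportional to the condition number. This article shows how far these two corollaries can be improved.

Throughout, $0<L\le C_L$ and $\mu,\sigma>0$. The objective $f:\R^d\to[0,\infty)$ has a $C_L$-Lipschitz gradient and vanishes at a point $y$. On an open set $\cD\ni y$ it satisfies the Polyak-\L ojasiewicz inequality (PL-inequality)
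\begin{equation}\label{eq:PL}
|\nabla f(x)|^2\ge 2Lf(x).
\end{equation}
The minimum $y$ need not be isolated. MSGD with step-size $\gamma$ and friction $\mu$ is the recursion
\begin{equation}\label{eq:MSGD}
\begin{split}
X_{n+1}&=X_n+\gamma V_{n+1},\\
V_{n+1}&=V_n-\gamma\mu V_n-\gamma\nabla f(X_n)+\gamma D_{n+1},
\end{split}
\end{equation}
where $(D_n)_{n\in\N}$ are martingale differences for a filtration $(\cF_n)_{n\in\N_0}$. This is the stochastic heavy-ball method with learning rate $\eta=\gamma^2$ and momentum $\beta=1-\gamma\mu$.

We call a centered random vector $D$ \emph{$v$-sub-Gaussian} if
\begin{equation}\label{eq:SG}
\E\exp\bigl(\langle u,D\rangle+\tau|D|^2\bigr)\le\exp\Bigl(\frac{v(|u|^2/2+\tau)}{1-2\tau v}\Bigr)
\end{equation}
for all $u\in\R^d$ and all $\tau\ge0$ with $2\tau v<1$. This covers Gaussian vectors with $\E|D|^2\le v$ and bounded vectors with $|D|^2\le v$, see Lemma~\ref{lem:noise}. We call the noise \emph{admissible} if, on $\IA_n=\{X_0,\dots,X_n\in\cD\}$, the conditional law of $D_{n+1}$ given $\cF_n$ is $\sigma f(X_n)$-sub-Gaussian.

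Let $p(r)$ be the supremum of $\P(X_n\notin\cD\text{ for some }n)$ over all admissible noises and all deterministic initial values with $|X_0-y|+|V_0|\le r$. The \emph{exit exponent} of the problem is
\begin{equation}\label{eq:exponent}
\sup\{\theta\ge0: p(r)=O(r^\theta)\text{ as }r\to0\}.
\end{equation}
We write $\Theta^{\Lip}_\gamma$ for its infimum over all $d,f,y,\cD$ as above, and $\Theta_\gamma$ for the infimum restricted to $f\in C^2$. These are the best exponents that a theorem about the whole class can have.

The answer involves the constants
\begin{equation}\label{eq:Lambda}
q=\min\Bigl(\frac\mu2,\frac{\sqrt{\mu^2+12L}-\mu}{6}\Bigr),\qquad
\Lambda=4\Bigl(1-\frac{q^2}{L}\Bigr)(\mu+2q).
\end{equation}
One has $4\mu<\Lambda<8\mu$. If $\mu^2\le\frac45L$, then $\Lambda=8\mu-2\mu^3/L$, and $\Lambda/\mu\to4$ as $L/\mu^2\to0$. The discrete counterpart of $\Lambda$ is
\begin{equation}\label{eq:Lambdagamma}
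\Lambda_\gamma=\inf_{z\in\IC,\ |z|>1}\frac{|z+\beta/z-(1+\beta-\gamma^2L)|^2}{\gamma^3L\log|z|}.
\end{equation}

\begin{theorem}\label{thm:intro1}(See Theorem~\ref{thm:fixed} and Theorem~\ref{thm:small})
For MSGD with admissible noise the following holds.
\begin{enumerate}
\item[(i)] If $\gamma\mu<1$ and $\gamma^2C_L\le1+\beta$, then the exponent for $C^2$ objectives satisfies
\[
\Bigl(1-\frac{\gamma^2C_L}{2(1+\beta)}\Bigr)\frac{\Lambda_\gamma}{\gamma\sigma}-\frac4\beta
\ \le\ \Theta_\gamma\ \le\ \frac{\Lambda_\gamma}{\gamma\sigma}+1 .
\]
As $\gamma\to0$, the difference of the two bounds tends to $5$, and $\gamma\Theta_\gamma\to\Lambda/\sigma$.
\item[(ii)] For every $C_L$ one has $\liminf_{\gamma\to0}\gamma\Theta_\gamma^{\Lip}\ge4\mu/\sigma$. Moreover,
\[
\lim_{C_L\to\infty}\ \limsup_{\gamma\to0}\ \gamma\Theta^{\Lip}_\gamma=\frac{4\mu}\sigma .
\]
\end{enumerate}
\end{theorem}

Thus the leading term for $C^2$ objectives does not depend on $C_L$, and dropping the second derivative can cost a factor close to two. The example behind (ii) is a function on the plane that satisfies \eqref{eq:PL} everywhere and is smooth except at its minimum. Some tail assumption is needed for large exponents. Under the variance bound of \cite{GK} alone, the optimal exponent for small step-sizes is exactly $2$, see Proposition~\ref{prop:two}.

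The second part of the article treats the diffusion model of \cite{GK}, with no additional assumption. Let $f\in C^2$, let $\Sigma:\R^d\to\R^{d\times d'}$ be Lipschitz continuous with $\|\Sigma\|_F^2\le\sigma f$ on $\cD$, and let
\begin{equation}\label{eq:SDE}
dX_t=V_t\,dt,\qquad dV_t=-(\mu V_t+\nabla f(X_t))\,dt+\Sigma(X_t)\,dW_t
\end{equation}
for a standard Brownian motion $W$. Here $p(r)$ is the supremum of the probability of ever leaving $\cD$ over deterministic initial values with $|X_0-y|+|V_0|\le r$. Let $\Theta_{\SDE}$ be the infimum of \eqref{eq:exponent} over all $d,d',f,\Sigma,y,\cD$.

\begin{theorem}\label{thm:intro2}(See Theorem~\ref{thm:SDE})
If $\mu>\sigma/4$, then
\[
\max\Bigl(\frac{\Lambda}{\sigma}+1-\frac{2q}\mu,\ \frac{4\mu}\sigma+1\Bigr)\ \le\ \Theta_{\SDE}\ \le\ \frac\Lambda\sigma+1 .
\]
The two bounds differ by at most $\min(1,2L/\mu^2)$. If $\mu<\sigma/4$, then $\Theta_{\SDE}=0$.
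\end{theorem}

In particular, the condition $\mu>C_L\sigma/(4L)$ in \cite[Corollary~4.4]{GK} can be replaced by $\mu>\sigma/4$, and by no smaller threshold. Theorem~\ref{thm:intro2} also exhibits an advantage of momentum that no change of the time scale can remove, see Remark~\ref{rem:compare}.

The upper bounds on $p(r)$ come from Lyapunov functions that divide the friction between position and velocity. The lower bounds for $C^2$ objectives come from a linear system in the plane, driven by a single scalar noise. After a change of measure, its mean follows a ray or, at low friction, a logarithmic spiral. One application of H\"older's inequality turns this into a bound on the exit probability. The two arguments meet because the best division of the friction and the best spiral solve dual optimization problems, see Lemma~\ref{lem:Lambda} and Lemma~\ref{lem:tangent}.

\textbf{Overview of the literature:}
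The closest work is \cite{GK}, which builds on the noise model of Wojtowytsch~\cite{Woj}. For SGD without momentum, bounds on the probability of leaving a PL-neighborhood appear in \cite{OS,LDBDM}.

For a \emph{fixed} diffusion near an equilibrium, the exponent \eqref{eq:exponent} is known as the stability index. Under non-degeneracy conditions it is the non-trivial zero of the moment Lyapunov exponent \cite{BS,AK}, and it has been expanded for weakly perturbed linear oscillators \cite{KM}. The related theory of random recursions \cite{Kesten} is used in \cite{GSZ,HM} to explain heavy tails in stochastic optimization. Power-law escape rates for SGD with loss-proportional noise are derived in \cite{Mori}, and large deviations for loss spikes of SGD are studied in \cite{GH}. These works concern a specified noise. Our question is about the worst case over all noise directions, Hessians and dimensions, with non-isolated minima. We know of no earlier answer to it for MSGD.

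The value $\sigma/4$ is the classical mean-square threshold of the linear oscillator with multiplicative noise, see \cite{Khas}, and \cite{And} for a discrete analogue. Near a minimum, $C^2$ functions with the PL-property behave like quadratics in the normal directions \cite{RB}. This fact yields sharp local rates for deterministic momentum methods \cite{KW,FY} and for SGD \cite{KK}. Lemma~\ref{lem:normal} is a version of it.

Several of our tools are borrowed. The Lyapunov function in Section~\ref{sec:SDE} is of the form used for the heavy-ball ODE in \cite{ADR}, see also \cite{PT}. The one in Section~\ref{sec:small} is that of \cite{GK}. Minimizing over complex frequencies is familiar from stability radii \cite{HP}. Planar cycles and spirals are worst cases for the deterministic heavy-ball method in \cite{GTD,Her}. Girsanov's theorem is combined with H\"older's inequality in the proof of Harnack inequalities in \cite{ATW}.

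\textbf{Organization of the paper:}
Section~\ref{sec:prelim} collects facts on the noise, the loss and the constant $\Lambda$. Section~\ref{sec:MSGD} treats the scheme \eqref{eq:MSGD}, and Section~\ref{sec:SDE} the diffusion \eqref{eq:SDE}.

\textbf{Notation:}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $B_\rho(y)$ for an open ball. In the examples, $\R^2$ is identified with $\IC$. Constants $C$ may change from line to line and never depend on the initial values or on time.

\section{Loss landscape and noise near a minimum}\label{sec:prelim}

We first check that \eqref{eq:SG} covers the two standard kinds of noise.

\begin{lemma}\label{lem:noise}
A centered random vector $D$ is $v$-sub-Gaussian if $|D|^2\le v$ almost surely, or if $D$ is Gaussian with $\E|D|^2\le v$.
\end{lemma}

\begin{proof}
In the first case, Hoeffding's lemma bounds the left-hand side of \eqref{eq:SG} by $\exp(v|u|^2/2+\tau v)$. In the second case, diagonalize the covariance, with eigenvalues $v_i$. The logarithm of the left-hand side equals
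\[
\sum_i\Bigl(\frac{v_iu_i^2}{2(1-2\tau v_i)}-\frac12\log(1-2\tau v_i)\Bigr).
\]
Now use $-\log(1-t)\le t/(1-t)$ and $\sum_iv_i\le v$.
\end{proof}

In empirical risk minimization with square loss, as in \cite[Section~2]{GK}, each residual is at most a constant times $\sqrt f$. On a set where the gradients of the model are bounded, this gives $|D_{n+1}|^2\le\sigma f(X_n)$ for some $\sigma$. The sampling noise is then admissible.

The next lemma provides a coordinate $\nu$ that measures the displacement from the set of minima. It needs no chart for that set.

\begin{lemma}\label{lem:normal}
Let $f\in C^2$ and $H=\nabla^2f(y)$. Let $H^+$ be the pseudo-inverse of $H$, let $\Pi$ be the orthogonal projection onto its range, and set $\nu(x)=H^+\nabla f(x)$. The non-zero eigenvalues of $H$ lie in $[L,C_L]$. For every $\eps>0$ there is a ball $B_\rho(y)\subset\cD$ on which
\begin{equation}\label{eq:normal}
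\|\nu'-\Pi\|\le\eps,\qquad|\nabla f-H\nu|\le\eps|\nu|,\qquad f\le\frac{1+\eps}2\langle\nu,H\nu\rangle,
\end{equation}
where $\nu'$ is the Jacobian of $\nu$.
\end{lemma}

\begin{proof}
The spectrum of $H$ lies in $[0,C_L]$. If $He=\lambda e$ with $e\neq0$, then \eqref{eq:PL} at $y+te$ with $t\to0$ gives $\lambda^2\ge L\lambda$. The first bound in \eqref{eq:normal} follows from the continuity of $\nabla^2f$. The other two are trivial where $f=0$.

Let $x$ be close to $y$ with $f(x)>0$. Along the gradient flow started at $x$, and as long as it stays in $\cD$, the value of $f$ decays exponentially and $\frac d{dt}\sqrt{2f/L}\le-|\nabla f|$. The length of the trajectory is therefore at most $\sqrt{2f(x)/L}$, which tends to zero as $x\to y$. Hence the flow stays near $y$ and converges to a zero $x^*$ of $f$. The vector $u=x-x^*$ satisfies
\[
|u|\le\sqrt{2f(x)/L}\le|\nabla f(x)|/L .
\]
Taylor's formula at $x^*$ gives, as $x\to y$,
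\[
\nabla f(x)=Hu+o(|u|),\qquad f(x)=\tfrac12\langle u,Hu\rangle+o(|u|^2).
\]
It follows that $\nu(x)=\Pi u+o(|u|)$ and $L|u|\le C_L|\nu(x)|+o(|u|)$, so $|u|=O(|\nu(x)|)$. Consequently $\nabla f-H\nu=o(|\nu|)$ and $f-\frac12\langle\nu,H\nu\rangle=o(|\nu|^2)$. Since $\langle\nu,H\nu\rangle\ge L|\nu|^2$, the claim follows.
\end{proof}

Let $\Phi(s)=s^2+\mu s+L$. To move along the curve $e^{st}$, a heavy ball in the potential $\frac L2|x|^2$ needs the external force $\Phi(s)e^{st}$. The constant $\Lambda$ measures the least squared force per unit of growth.

\begin{lemma}\label{lem:Lambda}
One has $2q/\mu\le\min(1,2L/\mu^2)$, $4\mu<\Lambda<8\mu$ and
\[
\Lambda=\min_{\re s>0}\frac{|\Phi(s)|^2}{L\re s}.
\]
The minimum is attained at $s=q$ if $\mu^2\ge\frac45L$, and at $s=q+i\sqrt{L-\frac54\mu^2}$ otherwise.
\end{lemma}

\begin{proof}
By definition, $0<2q\le\mu$ and $3q^2+\mu q\le L$. This gives the bound on $2q/\mu$ and $\Lambda<8\mu$. It also gives $\Lambda/4-\mu=q\bigl(2-(\mu q+2q^2)/L\bigr)>0$.

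For $s=t+i\omega$ with $t>0$, put $A=L-q^2$ and $B=t^2+\mu t+q^2$. Since $(2t+\mu)^2\ge4B$ and $B\ge(\mu+2q)t$,
\begin{align*}
|\Phi(s)|^2&=(A+B-\omega^2)^2+(2t+\mu)^2\omega^2\\
&\ge(A-B-\omega^2)^2+4AB\ \ge\ \Lambda Lt.
\end{align*}
If $\mu^2\ge\frac45L$, then $L=3q^2+\mu q$, and equality holds for $t=q$, $\omega=0$. Otherwise $2q=\mu$, and equality holds for $t=q$, $\omega^2=A-B=L-\frac54\mu^2$.
\end{proof}

\section{Exit probabilities in discrete time}\label{sec:MSGD}

We begin with twice differentiable objectives and a fixed step-size.

\begin{theorem}\label{thm:fixed}
Assume $\gamma\mu<1$ and $\gamma^2C_L\le1+\beta$, and set $\chi=1-\frac{\gamma^2C_L}{2(1+\beta)}$.
\begin{enumerate}
\item[(i)] If $f\in C^2$ and $0<\theta<\chi\frac{\Lambda_\gamma}{\gamma\sigma}-\frac4\beta$, then $p(r)=O(r^\theta)$.
\item[(ii)] Let $f(x)=\frac L2|x|^2$ on $\R^2$ and $\cD=B_1(0)$. There is an admissible noise, linear in $X_n$ and conditionally Gaussian, with the following property. For every $\theta>\frac{\Lambda_\gamma}{\gamma\sigma}+1$ there is $c>0$ such that MSGD started at $X_0\in\cD$, $V_0=0$ leaves $\cD$ with probability at least $c|X_0|^\theta$.
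\end{enumerate}
\end{theorem}

For small step-sizes, the leading term depends on the regularity of $f$.

\begin{theorem}\label{thm:small}
\begin{enumerate}
\item[(i)] As $\gamma\to0$, one has $\Lambda_\gamma\to\Lambda$, and hence $\gamma\Theta_\gamma\to\Lambda/\sigma$.
\item[(ii)] For every $C_L\ge L$ one has $\liminf_{\gamma\to0}\gamma\Theta^{\Lip}_\gamma\ge4\mu/\sigma$.
\item[(iii)] For every $\Lambda'>4\mu$ there is a function $f:\R^2\to[0,\infty)$ with the following properties. It vanishes only at $0$, is smooth on $\R^2\setminus\{0\}$ and satisfies \eqref{eq:PL} on $\R^2$. Its gradient is Lipschitz continuous, with a constant depending on $L,\mu,\Lambda'$. For all sufficiently small $\gamma$, its exit exponent for $\cD=B_1(0)$ is at most $\Lambda'/(\gamma\sigma)$.
\end{enumerate}
\end{theorem}

These two theorems imply Theorem~\ref{thm:intro1}. Without a tail assumption, a single large jump decides the exponent.

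\begin{proposition}\label{prop:two}
Replace admissibility by the condition $\E[|D_{n+1}|^2|\cF_n]\le\sigma f(X_n)$ on $\IA_n$. There is $\bar\gamma>0$, depending only on $L,C_L,\mu,\sigma$, such that for $\gamma\le\bar\gamma$ every problem satisfies $p(r)=O(r^2)$. For $f(x)=\frac L2x^2$ and $\cD=(-1,1)$, the exponent $2$ cannot be increased.
\end{proposition}

\begin{remark}\label{rem:limits}
The constant in Theorem~\ref{thm:fixed}~(i) depends on the problem, in particular on the modulus of continuity of $\nabla^2f$ at $y$. We do not determine the limit of $\gamma\Theta_\gamma^{\Lip}$ for a fixed $C_L$. Our examples belong to the general noise class of \cite{GK}, and we do not claim that they arise from sampling a data set. A more restrictive noise model may have a larger exponent.
\end{remark}

\subsection{Lyapunov estimates}

Geometric decay of a moment of the velocity bounds the exit probability.

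\begin{lemma}\label{lem:exit}
Let $B_\rho(y)\subset\cD$ and $\IB_n=\{X_0,\dots,X_n\in B_\rho(y)\}$. Suppose that there are $\theta>0$, $c_1\in(0,1)$ and $C$ such that
\[
\E[\1_{\IB_n}|V_{n+1}|^\theta]\le Cc_1^n\,(|X_0-y|+|V_0|)^\theta
\]
for all $n$, all initial values and all noises under consideration. Then $p(r)=O(r^\theta)$.
\end{lemma}

\begin{proof}
Let $r\le\rho/2$. If the process leaves $\cD$, then $\sum_n\1_{\IB_n}\gamma|V_{n+1}|\ge\rho/2$. Hence $\1_{\IB_n}\gamma|V_{n+1}|\ge\rho/(4(n+1)^2)$ for some $n$. Apply Markov's inequality and sum over $n$.
\end{proof}

Next, we factor the momentum as $\beta=\beta_1\beta_2$ in the way dictated by \eqref{eq:Lambdagamma}. Write $a_\lambda=1+\beta-\eta\lambda$ and $a=a_L$.

\begin{lemma}\label{lem:tangent}
Under the assumptions of Theorem~\ref{thm:fixed}, the infimum \eqref{eq:Lambdagamma} is positive and attained. There are $0<\beta_1\le\beta_2<1$ with $\beta_1\beta_2=\beta$ such that $S=(\beta_1+\beta_2)^2$ satisfies $S>a^2$ and
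\begin{align}
(x-\beta_1^2)(x-\beta_2^2)&\ge\frac{\gamma^3L\Lambda_\gamma}{2(1-a^2/S)}\,x\log x&&\text{for all }x\ge1,\label{eq:tangent}\\
\frac{1-a_\lambda^2/S}{\lambda}&\ge\chi\,\frac{1-a^2/S}{L}&&\text{for all }\lambda\in[L,C_L].\label{eq:modes}
\end{align}
\end{lemma}

\begin{proof}
Note that $0\le a<1+\beta$. For $|z|\ge1$ put $t=(|z|+\beta/|z|)^2$, which ranges over $[t_0,\infty)$ with $t_0=(1+\beta)^2$. It is an increasing, strictly convex function of $\log|z|$. Thus $\log|z|=\ell(t)$, where $\ell$ is strictly concave, $\ell'>0$ and $\ell(t_0)=0$. With $\varphi=\arg z$,
\[
|z+\beta/z-a|^2=t-4\beta+a^2+4\beta\cos^2\varphi-2a\sqrt t\cos\varphi .
\]
The minimum over $\varphi$ is taken at $\cos\varphi=\min(1,a\sqrt t/(4\beta))$ and equals
\[
\Psi(t)=\Bigl(1-\frac{a^2}{S(t)}\Bigr)(t-S(t)),\qquad\text{where } S(t)=\max(4\beta,a\sqrt t).
\]
Checking the two cases shows that $\Psi$ is positive and $C^1$ on $[t_0,\infty)$, with $\Psi'(t)=1-a^2/S(t)$.

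The ratio $\Psi/\ell$ tends to infinity as $t\to t_0$ and as $t\to\infty$. It therefore attains its minimum $m=\gamma^3L\Lambda_\gamma>0$ at some $t_*>t_0$. Set $S=S(t_*)$. The functions $\Psi$ and $m\ell$ have the same tangent at $t_*$. Hence $1-a^2/S=m\ell'(t_*)>0$ and, by strict concavity,
\begin{equation}\label{eq:line}
(1-a^2/S)(t-S)\ge m\ell(t)\quad\text{for }t\ge t_0,
\end{equation}
with strict inequality at $t_0$. It follows that $4\beta\le S<(1+\beta)^2$, which yields $\beta_1$ and $\beta_2$. For $x=|z|^2$ one has $t-S=(x-\beta_1^2)(x-\beta_2^2)/x$ and $\ell(t)=\frac12\log x$. Thus \eqref{eq:line} is \eqref{eq:tangent}.

For \eqref{eq:modes}, put $A=2(1+\beta)$, $e=t_0-S>0$, $u=\eta\lambda$ and $u_0=\eta L$. Then $u_0\le u\le A/2$ and
\[
J(u):=\frac{S-a_\lambda^2}{u}=A-u-\frac eu,\qquad J(u_0)>0 .
\]
If $e\ge uu_0$, then $J(u)-J(u_0)=(u-u_0)\bigl(\frac e{uu_0}-1\bigr)\ge0$. Otherwise
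\[
\frac eu\le\min\Bigl(u_0,\frac e{u_0}\Bigr)\le\Bigl(1-\frac uA\Bigr)\Bigl(u_0+\frac e{u_0}\Bigr),
\]
so $J(u)\ge(1-u/A)J(u_0)$. In both cases $J(u)\ge\chi J(u_0)$.
\end{proof}

The following lemma controls one noisy step.

\begin{lemma}\label{lem:step}
Let $0<\beta_1\le\beta_2<1$ and $G>0$ satisfy $(x-\beta_1^2)(x-\beta_2^2)\ge Gx\log x$ for all $x\ge1$. Let $b>0$ and $0<\theta<\theta_1:=G/b-4/\beta_2^2$. Then there is $c_0<1$ such that, for all $Y\ge0$, all $w\in\R^d$ and every $bY$-sub-Gaussian vector $D$,
\[
\E\bigl[(\beta_1^2Y+|\beta_2w+D|^2)^{\theta/2}\bigr]\le c_0\,(Y+|w|^2)^{\theta/2}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $Y+|w|^2=1$. Denote the left-hand side by $I$ and put
\[
B=\sqrt{\beta_2^2|w|^2+bY}>0,\qquad F(\xi)=\beta_1^2Y+(B+\sqrt{bY}\xi)^2 .
\]
For $c>\theta bY$ we use $u^{\theta/2}\le c^{\theta/2}\exp\bigl(\frac\theta2(\frac uc-1)\bigr)$ and then \eqref{eq:SG} with $\tau=\theta/(2c)$. This gives
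\begin{align*}
\frac2\theta\log I&\le\log c-1+\frac{\beta_1^2Y}c+\frac{B^2}{c-\theta bY}\\
&=\log c-1+\frac{F(\xi_c)}c-\frac{\xi_c^2}\theta,\qquad\text{where }\xi_c=\frac{\theta\sqrt{bY}B}{c-\theta bY}.
\end{align*}
The continuous function $F(\xi_c)-c$ is positive for $c$ near $\theta bY$ and negative for large $c$. Choosing $c$ to be a zero, we obtain
\begin{equation}\label{eq:I}
\frac2\theta\log I\le\sup_{\xi\in\R}\Bigl(\log F(\xi)-\frac{\xi^2}\theta\Bigr).
\end{equation}

The assumption on $G$ at $x=2-\beta_1^2$, together with $x\log x\ge x-1$, gives $G\le4(1-\beta_1^2)$. Since $\theta_1>0$, it follows that $\alpha:=1-b/\beta_2^2>\beta_1^2$. The vector $(\sqrt{\alpha Y},B/\beta_2)$ has norm one, and $F(\xi)$ is the squared norm of its image under
\[
M_\xi=\begin{pmatrix}\beta_1/\sqrt\alpha&0\\ \xi\sqrt{b/\alpha}&\beta_2\end{pmatrix}.
\]
So $F(\xi)\le x(\xi):=\|M_\xi\|^2$. The characteristic equation for the squared singular values of $M_\xi$ shows that $x=x(\xi)$ solves
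\[
(\alpha x-\beta_1^2)(x-\beta_2^2)=b\xi^2x .
\]
If $x\ge1$, then $x\le(x-\beta_1^2)/(1-\beta_1^2)$, and hence
\[
\alpha x-\beta_1^2\ge\Bigl(1-\frac{b}{\beta_2^2(1-\beta_1^2)}\Bigr)(x-\beta_1^2)\ge\frac{b\theta_1}{G}(x-\beta_1^2).
\]
This implies $\log x(\xi)\le\xi^2/\theta_1$, which is trivial if $x(\xi)<1$. Also $x(0)<1$. Thus the continuous function $\log x(\xi)-\xi^2/\theta$ is negative everywhere and tends to $-\infty$ as $|\xi|\to\infty$. Its supremum is negative and does not depend on $Y$ or $w$. The claim follows from \eqref{eq:I}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed} (i)]
We use the notation of Lemma~\ref{lem:normal} and Lemma~\ref{lem:tangent}. Let $R=((1+\beta)\mathrm{Id}-\eta H)/\sqrt S$. For a state $\zeta=(\nu,\Delta)$ with $\nu$ in the range of $H$ and $\Delta\in\R^d$, define
\[
Y=|\nu|^2-|R\nu|^2,\qquad w=R\nu-\beta_1(\nu-\Delta),\qquad|\zeta|_*^2=Y+|w|^2 .
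\]
By \eqref{eq:modes},
\begin{equation}\label{eq:Y}
Y\ge\chi\,\frac{1-a^2/S}L\,\langle\nu,H\nu\rangle .
\end{equation}
In particular, $|\cdot|_*$ is a norm.

Consider the linearized step $\zeta\mapsto\tilde\zeta$ with noise $D$, given by
\[
\tilde\Delta=\beta\Delta-\eta H\nu+\eta D,\qquad\tilde\nu=\nu+\Pi\tilde\Delta .
\]
Since $\beta_1+\beta_2=\sqrt S$ and $\beta_1\beta_2=\beta$, we have
\[
\tilde\nu-\beta_1R\nu=\Pi(\beta_2w+\eta D),\qquad\Pi\tilde w=R\tilde\nu-\beta_1\nu .
\]
Therefore
\[
\tilde Y+|\Pi\tilde w|^2=|\tilde\nu|^2-2\beta_1\langle R\nu,\tilde\nu\rangle+\beta_1^2|\nu|^2=\beta_1^2Y+|\Pi(\beta_2w+\eta D)|^2 .
\]
Moreover, $(\mathrm{Id}-\Pi)\tilde w=\beta_1(\mathrm{Id}-\Pi)(\beta_2w+\eta D)$. Adding the two parts gives
\begin{equation}\label{eq:linstep}
|\tilde\zeta|_*^2\le\beta_1^2Y+|\beta_2w+\eta D|^2 .
\end{equation}

For $\eps_0>0$ set
\[
G=\frac{\gamma^3L\Lambda_\gamma}{2(1-a^2/S)},\qquad b=\frac{(1+\eps_0)\eta^2\sigma L}{2\chi(1-a^2/S)},\qquad\text{so that }\frac Gb=\frac{\chi\Lambda_\gamma}{(1+\eps_0)\gamma\sigma}.
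\]
As $\beta_2^2\ge\beta$, we can fix $\eps_0$ such that $\theta<G/b-4/\beta_2^2$. Let $c_0$ be given by Lemma~\ref{lem:step}. For $\eps\le\eps_0$, take the ball from Lemma~\ref{lem:normal} and the corresponding events $\IB_n$.

Put $\zeta_n=(\nu(X_n),\gamma V_n)$ and let $\tilde\zeta_n$ be its linearized step with noise $D_{n+1}$. On $\IB_n$, the bounds \eqref{eq:normal} and \eqref{eq:Y} show that $\eta D_{n+1}$ is conditionally $bY$-sub-Gaussian. By \eqref{eq:linstep} and Lemma~\ref{lem:step},
\begin{equation}\label{eq:contract}
\E\bigl[|\tilde\zeta_n|_*^\theta\,\big|\,\cF_n\bigr]\le c_0|\zeta_n|_*^\theta\quad\text{on }\IB_n .
\end{equation}

It remains to compare with the true step. By \eqref{eq:normal},
\begin{align*}
|\gamma V_{n+1}-\tilde\Delta_n|&\le\eta\eps|\nu(X_n)|&&\text{on }\IB_n,\\
|\nu(X_{n+1})-\nu(X_n)-\gamma\Pi V_{n+1}|&\le\eps\gamma|V_{n+1}|&&\text{on }\IB_{n+1}.
\end{align*}
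Thus, with $C$ independent of $\eps$, we have $|V_{n+1}|\le C(|\tilde\zeta_n|_*+|\zeta_n|_*)$ on $\IB_n$ and
\[
|\zeta_{n+1}|_*\le(1+C\eps)|\tilde\zeta_n|_*+C\eps|\zeta_n|_*\quad\text{on }\IB_{n+1}.
\]
Choose $\eps'>0$ with $(1+\eps')c_0<1$, and use $(u+v)^\theta\le(1+\eps')u^\theta+C_{\eps'}v^\theta$ for $u,v\ge0$. For small $\eps$, \eqref{eq:contract} then gives a $c_1<1$ with
\[
\E[\1_{\IB_{n+1}}|\zeta_{n+1}|_*^\theta]\le c_1\E[\1_{\IB_n}|\zeta_n|_*^\theta].
\]
Hence $\E[\1_{\IB_n}|V_{n+1}|^\theta]\le Cc_1^n|\zeta_0|_*^\theta$. Since $|\zeta_0|_*\le C(|X_0-y|+|V_0|)$, Lemma~\ref{lem:exit} applies.
\end{proof}

\subsection{A linear example}

\begin{proof}[Proof of Theorem~\ref{thm:fixed} (ii)]
Let $z$ attain \eqref{eq:Lambdagamma}. Set $P=z+\beta/z-a$ and define $h>0$ by
\[
h^2=\frac{2|P|^2}{\eta^2\sigma L}=\frac{2\Lambda_\gamma}{\gamma\sigma}\log|z| .
\]
With independent real standard normal variables $\xi_n$, let $D_{n+1}=\frac P{\eta h}X_n\xi_{n+1}$. Its conditional variance is $\sigma f(X_n)$, so the noise is admissible. With $X_{-1}=X_0$, the scheme reads
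\[
X_{n+1}=aX_n-\beta X_{n-1}+\frac PhX_n\xi_{n+1}.
\]
The variable $\psi_n=X_n-\frac\beta zX_{n-1}$ satisfies
\[
\psi_{n+1}=z\psi_n+\frac PhX_n(\xi_{n+1}-h).
\]
Let $Z_n=\exp(h\sum_{j\le n}\xi_j-nh^2/2)$. Since $\E[(\xi_1-h)e^{h\xi_1}]=0$, the process $z^{-n}Z_n\psi_n$ is a martingale.

Let $T$ be the exit time from $\cD$. We have $|\psi_n|\le2$ for $n<T$, and $|\psi_T|\le C(1+|\xi_T|)$. Stopping at $T\wedge n$ gives
\[
|\psi_0|\le C\,\E\bigl[\1_{\{T\le n\}}|z|^{-T}Z_T(1+|\xi_T|)\bigr]+2|z|^{-n}.
\]
Let $n\to\infty$ and apply H\"older's inequality with $\theta'=\theta/(\theta-1)$:
\[
|\psi_0|\le C\,\P(T<\infty)^{1/\theta}\Bigl(\sum_{n\ge1}\E\bigl[\bigl(|z|^{-n}Z_n(1+|\xi_n|)\bigr)^{\theta'}\bigr]\Bigr)^{1/\theta'}.
\]
The series is geometric with ratio $\exp\bigl(\theta'(\frac{h^2}{2(\theta-1)}-\log|z|)\bigr)$, which is less than one by the choice of $\theta$. Finally, $|\psi_0|\ge(1-\beta)|X_0|$.
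\end{proof}

\subsection{Small step-sizes and Lipschitz gradients}\label{sec:small}

\begin{proof}[Proof of Theorem~\ref{thm:small} (i)]
For $z=1+\gamma s$, the ratio in \eqref{eq:Lambdagamma} equals
\begin{equation}\label{eq:ratio}
\frac{|\Phi(s)+\gamma Ls|^2}{L|z|^2\gamma^{-1}\log|z|}.
\end{equation}
Inserting the minimizer from Lemma~\ref{lem:Lambda} gives $\limsup_{\gamma\to0}\Lambda_\gamma\le\Lambda$.

Now let $z_\gamma=1+\gamma s_\gamma$ attain \eqref{eq:Lambdagamma}. Then $\max(|z_\gamma|-3,0)^2\le C\gamma^3\log|z_\gamma|$, so $z_\gamma$ is bounded. As $\log|z_\gamma|\le\gamma|s_\gamma|$, \eqref{eq:ratio} gives $|\Phi(s_\gamma)+\gamma Ls_\gamma|^2\le C|s_\gamma|$, so $s_\gamma$ is bounded too. Along a subsequence with $s_\gamma\to s$, we have $\gamma^{-1}\log|z_\gamma|\to\re s\ge0$. Since $\Phi$ has no zero with $\re s\ge0$ and \eqref{eq:ratio} stays bounded, $\re s>0$. By Lemma~\ref{lem:Lambda}, the limit of \eqref{eq:ratio} is at least $\Lambda$. The statement on $\Theta_\gamma$ now follows from Theorem~\ref{thm:fixed}.
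\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small} (ii)]
Since $f\ge0$ has a Lipschitz gradient, $|\nabla f|^2\le2C_Lf$ on $\R^d$. Let $\eps>0$ with $\eps^2C_L\le\frac18$. Put $f_n=f(X_n)$, $g_n=\nabla f(X_n)$, $w_n=V_n+\eps g_n$ and
\[
E_n=f_n+\eps\langle g_n,V_n\rangle+\tfrac12|V_n|^2 .
\]
Then
\begin{equation}\label{eq:Ebounds}
(1-\eps^2C_L)f_n+\tfrac12|w_n|^2\le E_n\le f_n+\tfrac12|w_n|^2,
\end{equation}
and $|V_n|^2+|g_n|^2\le CE_n$. The Lipschitz bound gives
\begin{align*}
f_{n+1}&\le f_n+\gamma\langle g_n,V_{n+1}\rangle+\tfrac12C_L\gamma^2|V_{n+1}|^2,\\
\langle g_{n+1},V_{n+1}\rangle&\le\langle g_n,V_{n+1}\rangle+C_L\gamma|V_{n+1}|^2 .
\end{align*}
Inserting \eqref{eq:MSGD}, we get for $\gamma\le1$
\begin{equation}\label{eq:Estep}
E_{n+1}\le E_n-\gamma\Gamma_n+\gamma\langle w_n,D_{n+1}\rangle+C\gamma^2(E_n+|D_{n+1}|^2),
\end{equation}
where $\Gamma_n=\mu\langle w_n,V_n\rangle+\eps|g_n|^2-\eps C_L|V_n|^2$. We use $|V_n|^2\le2|w_n|^2+2\eps^2|g_n|^2$, the bound $\mu|w_n||g_n|\le\mu^2|w_n|^2+\frac14|g_n|^2$ and \eqref{eq:PL}. On $\IA_n$ this gives
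\begin{equation}\label{eq:dissipation}
\Gamma_n\ge\mu_\eps|w_n|^2+\eps Lf_n,\qquad\mu_\eps=\mu-\eps(2C_L+\mu^2).
\end{equation}

Fix $0<c<2\mu/\sigma$, and choose $\eps$ so small that
\[
\mu':=\mu_\eps-\frac{c\sigma}{2(1-\eps^2C_L)}>0 .
\]
On $\IA_n\cap\{E_n=0\}$ we have $E_{n+1}=0$. On $\IA_n\cap\{E_n>0\}$ we use $x^{c/\gamma}\le\exp(\frac c\gamma(x-1))$, then \eqref{eq:Estep}, and then \eqref{eq:SG} with $u=cw_n/E_n$, $\tau=cC\gamma/E_n$ and $v=\sigma f_n$. By \eqref{eq:Ebounds}, $\tau v=O(\gamma)$ and $v|u|^2=O(1)$. Hence, for small $\gamma$,
\[
\log\E\Bigl[\Bigl(\frac{E_{n+1}}{E_n}\Bigr)^{c/\gamma}\Big|\cF_n\Bigr]\le-c\,\frac{\mu'|w_n|^2+\eps Lf_n}{E_n}+C\gamma\le-c\min(2\mu',\eps L)+C\gamma .
\]
All constants depend only on $L,C_L,\mu,\sigma,c$. So the right-hand side is negative for $\gamma$ below a threshold common to the whole class. Since $E_0\le C(|X_0-y|+|V_0|)^2$, Lemma~\ref{lem:exit} applies with $\theta=2c/\gamma$. Finally, let $c\uparrow2\mu/\sigma$.
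\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Fix $\eps$ as above with $\mu_\eps>0$, and take conditional expectations in \eqref{eq:Estep}. With \eqref{eq:Ebounds} and \eqref{eq:dissipation} we get, on $\IA_n$,
\[
\E[E_{n+1}|\cF_n]\le\bigl(1-\gamma\min(2\mu_\eps,\eps L)+C\gamma^2\bigr)E_n .
\]
For small $\gamma$, Lemma~\ref{lem:exit} applies with $\theta=2$.

For the example, let $X_0=r$ be small and $V_0=0$. Let $D_1$ take each of the values $\pm2/\gamma^2$ with probability $\gamma^4\sigma f(r)/8$, and the value $0$ otherwise. Let $D_n=0$ for $n\ge2$. Then $\E|D_1|^2=\sigma f(X_0)$, and $X_1\notin\cD$ with probability $\gamma^4\sigma Lr^2/8$.
\end{proof}

For part (iii), we add a spiral ramp to a steep quadratic function. A heavy ball can climb this ramp while its kinetic energy remains a small fraction of the loss.

\begin{proof}[Proof of Theorem~\ref{thm:small} (iii)]
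Choose $\alpha\in(0,\mu/2)$ and $\eps>0$ with
\begin{equation}\label{eq:choice}
(1+\eps)^2\frac{4\mu^2}{\mu-\alpha}<\Lambda' .
\end{equation}

\emph{The objective.} For a large $\omega$ set
\[
s=\alpha+i\omega,\qquad F=\frac{|s|^2(\mu-\alpha)}{2\alpha},\qquad A=\omega(\mu-2\alpha).
\]
Define $f(0)=0$ and, for $x\in\IC\setminus\{0\}$,
\[
f(x)=|x|^2\bigl(F+A\sin\varphi(x)\bigr),\qquad\varphi(x)=\arg x-\frac\omega\alpha\log|x| .
\]
In polar coordinates one computes
\begin{equation}\label{eq:grad}
\nabla f(x)=x\Bigl(2F+2A\sin\varphi-\frac\omega\alpha A\cos\varphi+iA\cos\varphi\Bigr).
\end{equation}
The identity $f(e^{st}x)=e^{2\alpha t}f(x)$, $t\in\R$, shows that the Hessian is bounded on $\IC\setminus\{0\}$. The gradient is continuous at $0$, so it is Lipschitz continuous.

Since $2F-\frac\omega\alpha A=\omega^2+\alpha(\mu-\alpha)$, the real part of the bracket in \eqref{eq:grad} is at least $\omega^2-2\mu\omega$. As $\omega\to\infty$, $F$ is of order $\omega^2$ and $A$ is of order $\omega$. We can therefore fix $\omega>2\mu$ with $F>A$ and $(\omega^2-2\mu\omega)^2\ge2L(F+A)$. Then $f>0$ away from $0$, and \eqref{eq:PL} holds on $\IC$. On the spiral $x=e^{st}$ we have $\varphi=0$ modulo $2\pi$, so
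\begin{equation}\label{eq:onspiral}
f(x)=F|x|^2,\qquad\nabla f(x)=(\mu s-s^2)x .
\end{equation}

\emph{The noise.} Let $\gamma<\min(1,1/\mu)$ and $t_0<0$. Define
\[
x_n=e^{s(t_0+n\gamma)},\qquad v_n=\frac{x_n-x_{n-1}}\gamma,\qquad b_n=\frac{v_{n+1}-\beta v_n}\gamma .
\]
Then $b_n=(s^2+\mu s+O(\gamma))x_n$. Start MSGD at $(x_0,v_0)$. For $\delta\in(0,\frac12)$, let $\tau$ be the first index with $|X_n-x_n|>\delta|x_n|$. For $n<\tau$ put
\[
u_n=b_n+\nabla f(X_n),\qquad h_n=\frac{|u_n|}{\sqrt{\sigma f(X_n)}},\qquad D_{n+1}=\frac{u_n}{h_n}\xi_{n+1},
\]
with independent real standard normal $\xi_n$. For $n\ge\tau$ put $h_n=0$ and $D_{n+1}=0$. For $n<\tau$, \eqref{eq:onspiral} gives
\[
u_n=(2\mu s+O(\gamma+\delta))x_n,\qquad f(X_n)=(F+O(\delta))|x_n|^2 .
\]
We fix $\delta$ so that, for all small $\gamma$ and all $n<\tau$,
\[
0<h_n^2\le\bar h^2:=(1+\eps)\frac{4\mu^2|s|^2}{\sigma F}=(1+\eps)\frac{8\mu^2\alpha}{\sigma(\mu-\alpha)} .
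\]
The noise is then well defined and admissible.

\emph{Change of measure.} Let $N$ be the first index with $|x_N|\ge2$, so that $\gamma N\le\alpha^{-1}\log(2/|x_0|)+\gamma$. Let $\Q$ have density
\[
Z=\exp\Bigl(\sum_{n<N}\bigl(h_n\xi_{n+1}-\tfrac12h_n^2\bigr)\Bigr)
\]
with respect to $\P$. Under $\Q$, the process
\[
M_n=\frac\gamma\mu\sum_{j<n\wedge\tau}(D_{j+1}-u_j),\qquad n\le N,
\]
is a martingale with $\E_\Q[|M_{n+1}-M_n|^2|\cF_n]\le C\gamma^2|x_n|^2$. For $n<\tau$,
\[
V_{n+1}-v_{n+1}=\beta(V_n-v_n)+\gamma(D_{n+1}-u_n).
\]
Summing these identities gives
\[
X_{n+1}-x_{n+1}=\beta(X_n-x_n)+(1-\beta)M_{n+1}.
\]
Let $\mathcal E=\{|M_n|\le\delta|x_n|\text{ for all }n\le N\}$. Since $|x_n|$ increases, induction shows that $\tau>N$ on $\mathcal E$. In particular, $|X_N|>1$ on $\mathcal E$.

Divide the $N$ steps into blocks of $m=\lceil1/\gamma\rceil$ steps, the last one possibly shorter. There are at most $\gamma N+1$ blocks. Consider the event that
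\[
|M_n-M_{jm}|\le\delta(1-e^{-\alpha})|x_{jm}|
\]
for all $n$ in the block starting at $jm$. By Doob's inequality, its $\Q$-probability given $\cF_{jm}$ is at least $1-C\gamma$, which is at least $\frac12$ for small $\gamma$. Since $\sum_{i\le j}|x_{im}|\le|x_{jm}|/(1-e^{-\alpha})$, the intersection of these events lies in $\mathcal E$. Thus $\Q(\mathcal E)\ge2^{-\gamma N-1}$.

From $h_n\le\bar h$ we get $\E[Z^{1+\eps}]\le\exp(\eps(1+\eps)\bar h^2N/2)$. H\"older's inequality, applied to $\Q(\mathcal E)=\E[\1_{\mathcal E}Z]$, now yields
\[
\P(\mathcal E)\ge\Q(\mathcal E)^{(1+\eps)/\eps}\exp\bigl(-(1+\eps)\bar h^2N/2\bigr)\ge c\,|x_0|^\theta,
\]
where $c>0$ does not depend on $t_0$ and
\[
\theta=(1+\eps)^2\frac{4\mu^2}{\gamma\sigma(\mu-\alpha)}+\frac{(1+\eps)\log2}{\eps\alpha}.
\]
The ratio $|v_0|/|x_0|$ does not depend on $t_0$, and $|x_0|$ takes every value in $(0,1)$. So the exit exponent is at most $\theta$. By \eqref{eq:choice}, $\theta\le\Lambda'/(\gamma\sigma)$ for small $\gamma$.
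\end{proof}

\section{Exit probabilities in continuous time}\label{sec:SDE}

We turn to \eqref{eq:SDE} and write $T=\inf\{t\ge0:X_t\notin\cD\}$. The next result, together with Lemma~\ref{lem:Lambda}, gives Theorem~\ref{thm:intro2}.

\begin{theorem}\label{thm:SDE}
\begin{enumerate}
\item[(i)] Let $f\in C^2$, let $\|\Sigma\|_F^2\le\sigma f$ on $\cD$, and assume $\mu>\sigma/4$. Then $p(r)=O(r^\theta)$ for every
\[
\theta<\max\Bigl(\frac\Lambda\sigma+1-\frac{2q}\mu,\ \frac{4\mu}\sigma+1\Bigr).
\]
\item[(ii)] Let $f(x)=\frac L2|x|^2$ on $\R^2$ and $\cD=B_1(0)$. There are a linear map $\Sigma:\R^2\to\R^{2\times1}$ with $\|\Sigma\|_F^2=\sigma f$ and a constant $c>0$ such that, for $X_0\in\cD$ and $V_0=0$,
\[
\P(T<\infty)\ge c\,|X_0|^{\Lambda/\sigma+1}.
\]
\item[(iii)] Assume $\mu<\sigma/4$. On $\R^d$, let $f(x)=\frac L2|x|^2$, $\Sigma(x)=\sqrt{\sigma f(x)/d}\;\mathrm{Id}$ and $\cD=B_1(0)$. If $d$ is sufficiently large, then $T<\infty$ almost surely whenever $(X_0,V_0)\ne0$.
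\end{enumerate}
\end{theorem}

We do not treat the borderline case $\mu=\sigma/4$, and we do not locate $\Theta_{\SDE}$ within the remaining interval.

\begin{remark}\label{rem:compare}
Dropping the inertial term $dV_t$ in \eqref{eq:SDE} gives
\[
d\hat X_t=\frac1\mu\bigl(-\nabla f(\hat X_t)\,dt+\Sigma(\hat X_t)\,dW_t\bigr),
\]
the diffusion model of SGD with the same effective learning rate. For $f(x)=\frac L2x^2$ and $\Sigma(x)=\sqrt{\sigma L/2}\,x$, this is a geometric Brownian motion. Started at $r\in(0,1)$, it reaches $1$ with probability exactly $r^{4\mu/\sigma+1}$, for every $L$.

For $\mu>\sigma/4$, Theorem~\ref{thm:SDE} shows that the worst-case exponent with momentum is never smaller than $4\mu/\sigma+1$. It converges to this value as $L\to0$. Thus $4\mu/\sigma+1$ is the optimal exponent among those that do not depend on $L$. In contrast, $\Theta_{\SDE}/(4\mu/\sigma+1)\to2$ as $\sigma/\mu\to0$ and $\mu^2/L\to0$. As an example, for $\mu=1$, $L=\frac54$ and $\sigma=\frac1{10}$, the exponent with momentum lies in $[64,65]$, while the example without momentum has exponent $41$.

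Unlike a convergence rate, an exit probability is unchanged by a rescaling of time. This gain therefore does not come from the choice of clock.
\end{remark}

We first prove a bound with a free parameter $k$. It assigns the part $k$ of the friction to the position and the part $\mu-k$ to the velocity.

\begin{proposition}\label{prop:lyap}
Let $f\in C^2$ and $\|\Sigma\|_F^2\le\sigma f$ on $\cD$. Let $k\in(0,\mu)$ and $0<\delta\le1-k(\mu-k)/L$, and assume $b:=\sigma/(4\delta)<k$. Then $p(r)=O(r^\theta)$ for every
\begin{equation}\label{eq:theta}
\theta<1+\frac{\mu+2\sqrt{(\mu-k)(k-b)}}b .
\end{equation}
\end{proposition}

\begin{proof}
The right-hand side of \eqref{eq:theta} exceeds $2$, so we may assume $\theta\ge2$. With the notation of Lemma~\ref{lem:normal}, put $A=H-k(\mu-k)\mathrm{Id}$ and
\begin{gather*}
\nu_t=\nu(X_t),\qquad w_t=V_t+k\nu_t,\\
K_t=\tfrac12|w_t|^2,\qquad U_t=\tfrac12\langle\nu_t,A\nu_t\rangle,\qquad Q_t=K_t+U_t .
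\end{gather*}
Then $U_t\ge\frac\delta2\langle\nu_t,H\nu_t\rangle$, and $Q_t$ is comparable to $|\nu_t|^2+|V_t|^2$.

For $\eps\in(0,1)$, let $T_\rho$ be the exit time from the ball in Lemma~\ref{lem:normal}. Before $T_\rho$, \eqref{eq:normal} gives $\|\Sigma(X_t)\|_F^2\le4b(1+\eps)U_t$ and
\begin{equation}\label{eq:system}
\begin{split}
d\nu_t&=\bigl(\Pi w_t-k\nu_t+O(\eps\sqrt{Q_t})\bigr)dt,\\
dw_t&=\bigl(-\mu w_t+k\Pi w_t-A\nu_t+O(\eps\sqrt{Q_t})\bigr)dt+\Sigma(X_t)\,dW_t ,
\end{split}
\end{equation}
with constants independent of $\eps$. Since $A\nu_t$ lies in the range of $H$, the mixed terms in $dQ_t$ cancel. The drift of $Q_t$ is therefore at most
\[
-2(\mu-k)K_t-2(k-b)U_t+C\eps Q_t,
\]
and its quadratic variation has density at most $8b(1+\eps)K_tU_t$.

The process $Q_t^{\theta/2}$ is a $C^2$ function of $(\nu_t,w_t)$. By It\^o's formula, its drift vanishes where $Q_t=0$ and is otherwise at most
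\[
-\theta Q_t^{\theta/2-2}\Bigl((\mu-k)K_t^2+(k-b)U_t^2+\bigl(\mu-b(\theta-1)\bigr)K_tU_t-C\eps Q_t^2\Bigr).
\]
By \eqref{eq:theta}, the quadratic form given by the first three terms is positive for $K,U\ge0$ with $K+U>0$. Hence, for small $\eps$, the drift is at most $-cQ_t^{\theta/2}$ with some $c>0$.

So $e^{ct}Q_t^{\theta/2}$, stopped at $T_\rho$, is a non-negative local supermartingale. For $|X_0-y|+|V_0|\le r\le\rho/2$ this gives
\[
\E[\1_{\{t<T_\rho\}}|V_t|^\theta]\le Ce^{-ct}r^\theta .
\]
By Minkowski's inequality, $\int_0^{T_\rho}|V_t|\,dt$ has $L^\theta$-norm at most $Cr$. On $\{T<\infty\}$ this integral is at least $\rho/2$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SDE} (i)]
First take $\delta=1-k(\mu-k)/L$ and let $k\uparrow\mu$. Then $b\to\sigma/4<\mu$, and the bound \eqref{eq:theta} tends to $4\mu/\sigma+1>2$.

Next take $\delta=1-q^2/L$, so that $\Lambda/\sigma=(\mu+2q)/b$. If $b\ge\mu$, then $\Lambda/\sigma+1-2q/\mu\le2$, and the first choice suffices. If $b<\mu$, let $k_0\in[\mu/2,\mu)$ solve $k_0(\mu-k_0)=q^2$ and put
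\[
k=b+(1-b/\mu)k_0 .
\]
Then $b<k<\mu$ and $k\ge k_0$, so $k(\mu-k)\le q^2$, and Proposition~\ref{prop:lyap} applies. Since $(\mu-k)(k-b)=(1-b/\mu)^2q^2$, the bound \eqref{eq:theta} equals $\Lambda/\sigma+1-2q/\mu$.
\end{proof}

For the examples, we need that a large velocity forces an exit. We write $\P_{x,v}$ for the law of the solution started at $(x,v)$.

\begin{lemma}\label{lem:fast}
Let $f(x)=\frac L2|x|^2$, $\|\Sigma\|_F^2\le\sigma f$ and $\cD=B_1(0)$. Then
\[
\lim_{R\to\infty}\ \sup_{|x|+|v|\ge R}\P_{x,v}(T=\infty)=0 .
\]
\end{lemma}

\begin{proof}
We may assume $|x|<1$, so that $|v|\ge R-1$. With $c_t=(1-e^{-\mu t})/\mu\le t$,
\[
X_1=x+c_1v+\int_0^1c_{1-t}\bigl(-LX_t\,dt+\Sigma(X_t)\,dW_t\bigr).
\]
On $\{T>1\}$ this implies $c_1|v|\le2+L+|M|$, where $M=\int_0^{1\wedge T}c_{1-t}\Sigma(X_t)\,dW_t$. Since $\E|M|^2\le\sigma L/2$, Chebyshev's inequality gives the claim.
\end{proof}

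\begin{proof}[Proof of Theorem~\ref{thm:SDE} (ii)]
Let $s$ be the minimizer from Lemma~\ref{lem:Lambda}, so $\re s=q$ and $|\Phi(s)|^2=\Lambda Lq$. Set $h=\sqrt{2\Lambda q/\sigma}$ and $\Sigma(x)=\Phi(s)x/h$, and let $W$ be a real Brownian motion. Then $|\Sigma(x)|^2=\sigma f(x)$. The process $\psi_t=V_t+(s+\mu)X_t$ satisfies
\[
d\psi_t=s\psi_t\,dt+\frac{\Phi(s)}hX_t\,(dW_t-h\,dt).
\]
With $Z_t=\exp(hW_t-h^2t/2)$, it follows that $e^{-st}Z_t\psi_t$ is a local martingale.

By Lemma~\ref{lem:fast}, we can fix $R>|s+\mu|$ such that the exit probability is at least $\frac12$ from every state with $|\psi|=R$. Let $\tau=\inf\{t\ge0:|\psi_t|=R\}$, and note that $|\psi_0|=|s+\mu||X_0|<R$. The local martingale stopped at $\tau$ is dominated by $RZ_{t\wedge\tau}$, so it is a martingale. Hence
\[
|\psi_0|\le R\,\E\bigl[\1_{\{\tau\le t\}}e^{-q\tau}Z_\tau\bigr]+Re^{-qt}.
\]
Let $\theta=\Lambda/\sigma+1$ and $\theta'=\theta/(\theta-1)$. Then $(\theta'-1)h^2/2=q$, and so
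\[
(e^{-qt}Z_t)^{\theta'}=\exp\bigl(\theta'hW_t-\tfrac12(\theta'h)^2t\bigr)
\]
is a martingale with mean one. H\"older's inequality and $t\to\infty$ give
\[
|\psi_0|\le R\,\P(\tau<\infty)^{1/\theta}.
\]
By the strong Markov property, $\P(T<\infty)\ge\frac12\P(\tau<\infty)\ge\frac12(|\psi_0|/R)^\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SDE} (iii)]
We use the processes from the proof of Proposition~\ref{prop:lyap}, now with $k>\mu$. Here $\nu_t=X_t$ and $\Pi=\mathrm{Id}$, and \eqref{eq:system} holds for all times without error terms. Moreover, $U_t=\delta f(X_t)$ with $\delta=1+k(k-\mu)/L>1$. Since $4\mu<\sigma$, we can choose $k$ so that $4k\delta<\sigma$. The drift of $Q_t$ equals
\[
2(k-\mu)K_t+\Bigl(\frac\sigma{2\delta}-2k\Bigr)U_t\ge cQ_t,
\]
where $c>0$ does not depend on $d$. The quadratic variation of $Q_t$ has density $2\sigma f(X_t)K_t/d\le\sigma Q_t^2/d$.

The It\^o coefficients of $\log Q_t$ are thus bounded, so $Q_t$ does not reach zero, and
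\[
\log Q_t\ge\log Q_0+\Bigl(c-\frac\sigma{2d}\Bigr)t+M_t
\]
for a continuous martingale $M$ with $\langle M\rangle_t\le\sigma t/d$. As $M_t/t\to0$ almost surely, $Q_t\to\infty$ whenever $d>\sigma/(2c)$. So $|X_t|+|V_t|$ exceeds every level almost surely. The strong Markov property and Lemma~\ref{lem:fast} give $\P(T=\infty)=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{And} A.~Andreyev, A.~Ananthkumar, M.~Walden, T.~Poggio and P.~Beneventano. Momentum further constrains sharpness at the edge of stochastic stability. arXiv:2604.14108, 2026.

\bibitem{ATW} M.~Arnaudon, A.~Thalmaier and F.-Y.~Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130, 2006.

\bibitem{AK} L.~Arnold and R.~Khasminskii. Stability index for nonlinear stochastic differential equations. In \emph{Stochastic Analysis}, Proc. Sympos. Pure Math. 57, 1995.

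\bibitem{ADR} J.-F.~Aujol, C.~Dossal and A.~Rondepierre. Convergence rates of the heavy ball method for quasi-strongly convex optimization. \emph{SIAM J. Optim.} 32, 2022.

\bibitem{BS} P.~Baxendale and D.~Stroock. Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields} 80, 1988.

\bibitem{FY} Z.~Feng and H.~Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak-\L ojasiewicz inequality. arXiv:2603.21516, 2026.

\bibitem{GH} B.~Gess and D.~Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079, 2026.

\bibitem{GK} B.~Gess and S.~Kassing. Exponential convergence rates for momentum stochastic gradient descent in the overparametrized setting. arXiv:2302.03550, 2023.

\bibitem{GTD} B.~Goujaud, A.~Taylor and A.~Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

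\bibitem{GSZ} M.~G\"urb\"uzbalaban, U.~\c{S}im\c{s}ekli and L.~Zhu. The heavy-tail phenomenon in SGD. \emph{ICML}, 2021.

\bibitem{Her} M.~Hernanz. The optimal rate constant of heavy-ball momentum on smooth strongly convex functions. arXiv:2611.12310, 2026.

\bibitem{HP} D.~Hinrichsen and A.~J.~Pritchard. Stability radius for structured perturbations and the algebraic Riccati equation. \emph{Systems Control Lett.} 8, 1986.

\bibitem{HM} L.~Hodgkinson and M.~Mahoney. Multiplicative noise and heavy tails in stochastic optimization. \emph{ICML}, 2021.

\bibitem{KK} S.~Kassing and T.~Kruse. Optimal asymptotic rates for (stochastic) gradient descent under the local PL-condition: a geometric approach. arXiv:2605.14663, 2026.

\bibitem{KW} S.~Kassing and S.~Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak-\L ojasiewicz inequality. arXiv:2410.16849, 2024.

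\bibitem{Kesten} H.~Kesten. Random difference equations and renewal theory for products of random matrices. \emph{Acta Math.} 131, 1973.

\bibitem{Khas} R.~Khasminskii. \emph{Stochastic Stability of Differential Equations}. Second edition, Springer, 2012.

\bibitem{KM} R.~Khasminskii and N.~Moshchuk. Moment Lyapunov exponent and stability index for linear conservative system with small random perturbation. \emph{SIAM J. Appl. Math.} 58, 1998.

\bibitem{LDBDM} C.~Liu, D.~Drusvyatskiy, M.~Belkin, D.~Davis and Y.-A.~Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. arXiv:2306.02601, 2023.

\bibitem{Mori} T.~Mori, L.~Ziyin, K.~Liu and M.~Ueda. Power-law escape rate of SGD. \emph{ICML}, 2022.

\bibitem{OS} S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? \emph{ICML}, 2019.

\bibitem{PT} D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.

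\bibitem{RB} Q.~Rebjock and N.~Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096, 2023.

\bibitem{Woj} S.~Wojtowytsch. Stochastic gradient descent with noise of machine learning type, Parts I and II. \emph{J. Nonlinear Sci.} 33, 2023, and 34, 2024.

\end{thebibliography}

\end{document}
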